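# THE ORDERS OF ERROR BOUNDS FOR SMOOTH CONVEX INEQUALITIES IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite system of $C^k$ convex inequalities on a normed space with a complete solution set, we show that a local error bound of order $q\in[1,k]$ (Hölder exponent $1/q$) is equivalent to a pointwise Abadie condition of order $q$ at the nearby solutions. In finite dimensions this condition identifies the tangent cone with a polyhedral cone built explicitly from the derivatives, and the exact order of a $C^\infty$ system, when finite, is $1$ or an even integer. For every nonzero Banach space $X$ we determine all finite exact orders of analytic convex systems and, more generally, of faithfully convex $C^\infty$ systems. They form the set $\{1,2,4,6,\dots\}\cup[\max\{4,p\},+\infty)$, where $p$ is the least even integer such that $\ell_p$ is a quotient of $X$. The interval is absent if there is no such $p$.

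**Mathematics Subject Classification.** 90C25, 90C31, 49J52, 46G25.

*Keywords and phrases.* Hölder error bound, Abadie constraint qualification, convex inequality, separating polynomial.

## 1. INTRODUCTION

The subject of this paper is the convex inequality system

$$f_i(x)\le 0,\qquad i\in I:=\{1,\dots,m\}, \tag{CIS}$$

where $X$ is a real normed space and each $f_i:X\to\mathbb R$ is convex and continuous. Let $S\neq\emptyset$ be its solution set and let $r(x):=\max\{0,f_1(x),\dots,f_m(x)\}$. For $q\ge1$, (CIS) has a *local error bound of order $q$* at $a\in S$ if there exist $\tau,\delta>0$ such that

$$d(x,S)^q\le\tau\, r(x)\qquad\forall x\in B(a,\delta). \tag{1.1}$$

The infimum $\omega(a)\in[1,+\infty]$ of such $q$ is called the *exact order* at $a$.

The case $q=1$ is well understood. For $u\in S$ let $I(u):=\{i:f_i(u)=0\}$ and, for differentiable data,

$$K_1(u):=\{h\in X: f_i'(u)h\le0\ \ \forall i\in I(u)\}.$$

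The following theorem was proved by Li [13] in $\mathbb R^n$. Banach and Hilbert space versions are in [14] and [7]. The form below is contained in Zheng and Ng [19], Prop. 5.6.

**Theorem 1.1.** *Let $S$ be complete and let each $f_i$ be Gateaux differentiable on $S$. Then (CIS) has a local error bound of order $1$ at $a$ if and only if the tangent cone $T(S,u)$ equals $K_1(u)$ for all $u\in S$ close to $a$.*

The equality $T(S,u)=K_1(u)$ is Abadie's constraint qualification. One would like to know what error bound remains when it fails.

For convex quadratic systems in $\mathbb R^n$, Wang and Pang [18] obtained bounds of order $2^s$, where $s$ is a degree of singularity; see also [14]. Bartelt and Li [3] showed that for elliptic quadratic inequalities the exact order is a power of $2$. For convex polynomials of degree $d$ on $\mathbb R^n$, Borwein, Li and Yao [6] bounded the order in terms of $d$ and $n$, and the worst case value $d^n$ was recently established in [1]. For general functions there are criteria in terms of subdifferentials at infeasible points, or of limits in which the base point varies (cf. [11,17]). These results do not compute the order of a given smooth convex system from its derivatives, nor do they say which orders are possible. We address both questions.

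First, we extend Theorem 1.1 to every real order $q\le k$ for $C^k$ data, again with $S$ complete (Thm. 3.1). In finite dimensions the result is explicit. Define recursively, for $2\le n\le k$,

$$K_n(u):=\left\{h\in K_1(u):\begin{array}{l} f_i^{(j)}(u)h^j=0\ \text{ whenever } i\in I(u),\ 2\le j\le n\\ \text{and } f_i'(u)\text{ vanishes on }K_{\lfloor n/j\rfloor}(u)\end{array}\right\}. \tag{1.2}$$

These cones turn out to be polyhedral. An error bound of order $q\le k$ holds at $a$ exactly when $T(S,u)=K_{\lfloor q\rfloor}(u)$ for all $u\in S$ near $a$ (Thm. 3.4). It follows that a finite exact order of a $C^\infty$ convex system in finite dimensions belongs to

$$\Lambda:=\{1\}\cup\{2,4,6,\dots\}.$$

Second, we show that in infinite dimensions the possible orders depend on the space. Let $p(X)$ be the least even integer $p\ge 2$ such that $\ell_p$ is isomorphic to a quotient of $X$, with $p(X)=+\infty$ if there is none. On a nonzero Banach space, the finite exact orders of faithfully convex $C^\infty$ systems, a class containing all analytic convex systems, are precisely the elements of

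$$\Lambda\cup[\max\{4,p(X)\},+\infty) \tag{1.3}$$

(Thm. 3.8). For instance, this set is $\{1,2\}\cup[4,+\infty)$ for $\ell_2$, it is $\{1,2,4\}\cup[6,+\infty)$ for $\ell_6$, and it is $\Lambda$ for $\ell_3$ and $c_0$.

The last two sections give finite dimensional applications: a formula for the exact order of an analytic system, and a characterization of weak sharp minima of any order for smooth convex programs with a Slater point.

## 2. PRELIMINARIES

For $u\in S$, the tangent cone $T(S,u)$ is the closure of $\mathbb R_+(S-u)$, and the normal cone $N(S,u)\subset X^*$ is its polar. The class $C^k$ is understood in the Fréchet sense, and $f^{(j)}(u)h^j$ stands for $f^{(j)}(u)(h,\dots,h)$. The letters $c$ and $C$ denote positive constants which may change from line to line.

Following Rockafellar [15], a convex function is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the whole line containing that segment. Real analytic convex functions and strictly convex functions have this property.

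Let $L$ be the closed linear span of $S-S$, so that $T(S,u)\subset L$. As in [6], let $I_0:=\{i\in I: f_i=0\text{ on }S\}$. For $a\in S$ and $\delta>0$ put

$$G(a,\delta):=\{x\in(a+L)\cap B(a,\delta): f_i(x)<0\ \ \forall i\notin I_0\}.$$

This set is convex and open in $a+L$. It also meets $S$. Indeed, averaging finitely many solutions gives $s\in S$ with $f_i(s)<0$ for all $i\notin I_0$, and then $a+t(s-a)\in G(a,\delta)$ for small $t>0$.

By Hoffman's theorem [10], for $g_1,\dots,g_l\in X^*$ and $K=\{h:g_i(h)\le0\ \forall i\}$ one has

$$d(w,K)\le C\max\{0,g_1(w),\dots,g_l(w)\}\qquad\forall w\in X. \tag{2.1}$$

This holds in any normed space, as one sees by factoring out $\bigcap_i\ker g_i$. In finite dimensions it implies that the distance to an intersection of finitely many polyhedral cones is at most a constant times the sum of the distances to these cones.

We also use the following inequality for a nonnegative convex function $\varphi$:

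$$\varphi(w_1+\dots+w_n)\le\varphi(nw_1)+\dots+\varphi(nw_n). \tag{2.2}$$

Completeness of $S$ enters through an approximate projection result ([19], Lem. 2.3).

**Lemma 2.1.** *Let $A\subset X$ be nonempty, complete and convex, and let $x\notin A$. Then there exist $z\in A$ and $z^*\in N(A,z)$ with $\|x-z\|\le2d(x,A)$ and $z^*(x-z)>0$.*

Part (ii) of the next lemma is a $C^k$ variant of Schulz's normal form for convex functions of finite type [16], and its proof uses his weighted dilations.

**Lemma 2.2.** *Let $\varphi:X\to[0,+\infty)$ be convex and $C^k$ with $\varphi(0)=0$. For $1\le j\le k$ let*

$$Z_j:=\{h:\varphi^{(s)}(0)h^s=0\text{ for }2\le s\le j\}=\{h:\varphi(th)=o(|t|^j)\text{ as }t\to0\}.$$

(i) *Each $Z_j$ is a subspace, $Z_1=X$, and $Z_j=Z_{j-1}$ for odd $j\ge3$.*

(ii) *If $\dim X<\infty$, there is a nonnegative function $e(w)=o(\|w\|^k)$ such that $d(w,Z_j)^j\le C(\varphi(w)+e(w))$ for all small $w$ and $2\le j\le k$.*

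*Proof.* By (2.2), $Z_j$ is a subspace. If $h\in Z_{j-1}$, then
$$0\le\varphi(th)=\frac{t^j}{j!}\varphi^{(j)}(0)h^j+o(|t|^j)$$
for both signs of $t$. For odd $j$ this forces $h\in Z_j$, which proves (i).

For (ii), choose subspaces $W_j$ with $Z_{j-1}=Z_j\oplus W_j$ and let $W:=W_2\oplus\dots\oplus W_k$. For $y=\sum y_j\in W$ and $t>0$ put

$$\mu(y):=\sum_j\|y_j\|^j,\qquad \Delta_ty:=\sum_jt^{1/j}y_j.$$

On $W_j$ one has $\varphi(y_j)=O(\|y_j\|^j)$. Hence, by (2.2), $\varphi(\Delta_ty)/t$ stays bounded as $t\downarrow0$.

Let $P$ be the Taylor polynomial of $\varphi$ of order $k$ at $0$. Since $\|\Delta_ty\|^k=O(t)$, we have $(\varphi-P)(\Delta_ty)=o(t)$ uniformly for bounded $y$. Now $P(\Delta_ty)$ is a finite sum $\sum_\alpha t^\alpha P_\alpha(y)$ with polynomials $P_\alpha$, and the boundedness just noted forces $P_\alpha=0$ for $\alpha<1$. Therefore $\varphi(\Delta_ty)/t$ converges, uniformly on bounded sets, to a nonnegative convex polynomial $\Phi$ satisfying $\Phi\circ\Delta_t=t\Phi$.

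The zero set of $\Phi$ is convex and contains $0$. It is a subspace, because a polynomial vanishing on a segment vanishes on the whole line. It is also invariant under the diagonalizable map $\Delta_2$. If it were nontrivial, it would contain an eigenvector $y\in W_j\setminus\{0\}$ for some $j$. But then $0=\Phi(y)=\varphi^{(j)}(0)y^j/j!$, so $y\in Z_j$, which is impossible. Thus $\Phi$ is positive on the compact set $\{\mu=1\}$, and uniform convergence gives $\varphi(y)\ge c\mu(y)$ for small $y\in W$.

Finally, write a small $w$ as $y+z$ with $y\in W$ and $z\in Z_k$. Then

$$c\mu(y)\le2\varphi(y/2)\le\varphi(w)+\varphi(-z),\qquad d(w,Z_j)\le\sum_{s\le j}\|y_s\|\le k\mu(y)^{1/j}.$$

Since $\varphi(-z)=o(\|z\|^k)$ on $Z_k$, we may take $e(w):=\varphi(-z)$. $\square$

The next lemma carries a growth estimate from a relative interior point of $S$ to the point $a$.

**Lemma 2.3.** *Let $a\in S$, $q\ge1$ and $u\in G(a,\delta)\subset S$. Let $W$ be a cone such that each $x\in X$ can be written as $l+w$ with $l\in L$, $w\in W$ and $\|w\|\le C\|x\|$. If $r(u+w)\ge c\|w\|^q$ for all small $w\in W$, then (CIS) has a local error bound of order $q$ at $a$.*

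*Proof.* Let $A:=a+L$. For $x\in B(a,1)$ write $x-u=l+w$ as in the assumption, so that $l$ and $w$ are uniformly bounded. Fix $\lambda\in(0,1)$ so small that, for all these $x$, the growth estimate applies to $\lambda w$ and $u-\frac{\lambda}{1-\lambda}l\in G(a,\delta)$. Since

$$u+\lambda w=\lambda x+(1-\lambda)\Big(u-\frac{\lambda}{1-\lambda}\,l\Big),$$

the convexity of $r$ gives $c\lambda^q\|w\|^q\le\lambda r(x)$. Hence $d(x,A)\le Cr(x)^{1/q}$.

Take $\sigma>0$ with $f_i(u)<-\sigma$ for all $i\notin I_0$. Let $y\in A\cap B(a,\delta)$ with $r(y)>0$, and put $\theta:=r(y)/(r(y)+\sigma)$. Then $(1-\theta)y+\theta u\in G(a,\delta)\subset S$, so $d(y,S)\le 2\delta r(y)/\sigma$.

Now let $x$ be close to $a$ and choose $y\in A$ with $\|x-y\|\le2d(x,A)$. As $r$ is Lipschitz near $a$,

$$d(x,S)\le\|x-y\|+Cr(y)\le C\big(d(x,A)+r(x)\big)\le Cr(x)^{1/q}.\qquad\square$$

The cone $W_0:=\{w:\|w\|\le2d(w,L)\}$ always has the decomposition property required in Lemma 2.3. So does any finite dimensional complement of $L$.

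Our last lemma belongs to the theory of separating polynomials. The presence of $\ell_p$ with $p$ even is due to Deville [8]; see also [9]. The choice of signs at the end of the proof goes back to Kurzweil [12], and the averaging is in the manner of [2]. We include a proof because we need both a quotient map and the bound on $p$.

**Lemma 2.4.** *Let $E$ be an infinite dimensional Banach space. Let $P_1,\dots,P_l$ be continuous homogeneous polynomials on $E$, of degrees between $1$ and $k$, such that $\inf_{\|x\|=1}\sum_s|P_s(x)|>0$. Then $\ell_p$ is isomorphic to a quotient of $E$ for some even $p\le k$.*

*Proof.* Let $D:=2\,k!$ and $H:=\sum_sP_s^{D/\deg P_s}$. Then $H$ is $D$-homogeneous and $H(x)\ge c_0\|x\|^D$ for some $c_0>0$. Expand $H(y+x)=\sum_{j=0}^DH_j(y;x)$, where $H_j$ is $j$-homogeneous in $x$ and $|H_j(y;x)|\le C\|y\|^{D-j}\|x\|^j$.

Call a continuous homogeneous polynomial *negligible* if, for each $\varepsilon>0$, its modulus is at most $\varepsilon$ on the unit ball of some closed subspace of finite codimension. One such subspace can be chosen for all members of a bounded subset of a finite dimensional space of negligible polynomials.

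Linear functionals are negligible, but some $P_s$ is not. Let $p$ be the least positive degree of a non-negligible polynomial $R$, so that $2\le p\le k$. There is $\eta>0$ such that every closed subspace of finite codimension contains a unit vector $x$ with $|R(x)|\ge\eta$. Let $\check R$ be the symmetric $p$-linear form of $R$.

By the minimality of $p$, we can choose unit vectors $x_n$ inductively so that $|R(x_n)|\ge\eta$ and, with $x_n^*:=\check R(x_n,\dots,x_n,\cdot)/R(x_n)$,

$$x_i^*(x_n)=0\quad\text{and}\quad|x_n^*(x_i)|\le4^{-n}\qquad(i<n), \tag{2.3}$$

$$|H_j(y;x_n)|\le\frac{c_0}{p\,2^{n+1}}\|y\|^{D-j}\qquad(1\le j<p,\ \ y\in\operatorname{span}\{x_1,\dots,x_{n-1}\}). \tag{2.4}$$

Let $\sum_{n\le N}|a_n|^p\le1$, $s_n:=\sum_{i\le n}a_ix_i$ and $M:=\max\{1,\|s_1\|,\dots,\|s_N\|\}$. By (2.4),

$$H(s_n)-H(s_{n-1})=\sum_{j=1}^Da_n^jH_j(s_{n-1};x_n)\le\frac{c_0}{2^{n+1}}M^D+C|a_n|^pM^{D-1}. \tag{2.5}$$

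Summing gives $c_0\|s_n\|^D\le\frac{c_0}2M^D+CM^{D-1}$ for all $n\le N$. Thus $M\le\max\{1,2C/c_0\}$, and $V(a_n):=\sum a_nx_n$ defines a bounded operator $V:\ell_p\to E$.

Next let $(b_n)$ be finitely supported, and write $b_n=a_n^{(1)}\cdots a_n^{(p-1)}$ with $|a_n^{(s)}|=|b_n|^{1/(p-1)}$. Let $\sigma_n^{(s)}$, for $s\le p-2$ and $n\ge1$, be independent symmetric random signs. Put $\sigma_n^{(p-1)}:=\prod_{s\le p-2}\sigma_n^{(s)}$ and $z_s:=\sum_n\sigma_n^{(s)}a_n^{(s)}x_n$. For $y\in E$,

$$\Big|\sum_nb_n\check R(x_n,\dots,x_n,y)\Big|=\big|\mathbb E\,\check R(z_1,\dots,z_{p-1},y)\big|\le\|\check R\|\,\|V\|^{p-1}\|(b_n)\|_{p/(p-1)}\|y\|.$$

By duality, $Uy:=(x_n^*(y))_n$ defines a bounded operator $U:E\to\ell_p$. By (2.3),
$$\|UV-\mathrm{Id}\|\le\sum_n(n-1)4^{-n}<1.$$
Hence $U$ is onto and $V$ is bounded below.

Suppose that $p$ is odd. Take $a_n=\pm N^{-1/(p+1)}$ for $n\le N$, choosing the signs successively so that $a_n^pH_p(s_{n-1};x_n)\le0$. Then (2.5) holds with $|a_n|^{p+1}$ in place of $|a_n|^p$, so $\|s_N\|$ is bounded independently of $N$. But $\|(a_n)\|_p=N^{1/p-1/(p+1)}\to\infty$, which contradicts the fact that $V$ is bounded below. $\square$

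## 3. THE MAIN RESULTS

Let $u\in S$ and $q\ge1$. We say that the *Abadie condition of order $q$*, written $(A_q)$, holds at $u$ if for each $\eta>0$ there exist $c,\rho>0$ such that

$$r(u+w)\ge c\|w\|^q\quad\text{whenever }\|w\|\le\rho\text{ and }d(w,T(S,u))\ge\eta\|w\|. \tag{3.1}$$

Only directions away from the tangent cone are tested, and the constants may depend on $u$ in an arbitrary way. For differentiable data, (2.1) shows that $(A_1)$ is equivalent to $T(S,u)=K_1(u)$.

**Theorem 3.1.** *Let $S$ be complete, let each $f_i$ be $C^k$, and let $1\le q\le k$. For $a\in S$ the following are equivalent.*

(i) *(CIS) has a local error bound of order $q$ at $a$.*

(ii) *There exists $\delta>0$ such that $(A_q)$ holds at each $u\in S\cap B(a,\delta)$.*

*Moreover, $G(a,\delta)\subset S$ for any $\delta$ as in* (ii).

*Proof.* Since $d(w,T(S,u))\le d(u+w,S)$, (i) implies (ii).

Assume (ii) and write $G:=G(a,\delta)$. We first claim that

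$$T(S,u)=L\qquad\forall u\in S\cap G. \tag{3.2}$$

Let $i\in I_0$ and $1\le j\le k$. As $f_i$ vanishes on $S$, the polynomial $P(h):=f_i^{(j)}(u)h^j$ vanishes on the convex cone $Q:=\mathbb R_+(S-u)$. For $h_1,h_2\in Q$, the polynomial $(\alpha,\beta)\mapsto P(\alpha h_1+\beta h_2)$ vanishes on a quadrant, hence identically. So $P$ vanishes on $Q-Q$, which is dense in $L$. The constraints outside $I_0$ are inactive at $u$. Therefore $r(u+tl)=o(t^k)$ for each $l\in L$, and $(A_q)$ gives $l\in T(S,u)$. This proves (3.2).

Next we show that $S\cap G$ is open in $G$. Otherwise some $u\in S\cap G$ is a limit of points $x\in G\setminus S$. For such $x$, Lemma 2.1 provides $z\in S$ and $z^*\in N(S,z)$ with
$$\|x-z\|\le2\|x-u\|\quad\text{and}\quad z^*(x-z)>0.$$
When $x$ is close to $u$ we have $z\in G$, so $z^*$ vanishes on $L$ by (3.2). This contradicts $x-z\in L$.

Thus $S\cap G$ is nonempty, open and closed in the convex set $G$, and so $G\subset S$. Fix $u\in G$. Condition $(A_q)$ with $\eta=1/2$ gives $r(u+w)\ge c\|w\|^q$ for small $w\in W_0$. Now (i) follows from Lemma 2.3. $\square$

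For faithfully convex functions one point is enough, and neither smoothness nor completeness is needed.

**Proposition 3.2.** *Let each $f_i$ be faithfully convex. Then*

$$f_i(x+l)=f_i(x)\qquad\forall i\in I_0,\ x\in X,\ l\in L. \tag{3.3}$$

*If $(A_q)$ holds at some $a\in S$, then (CIS) has a local error bound of order $q$ at every point of $S$.*

*Proof.* Let $i\in I_0$, $s,s'\in S$ and $h:=s'-s$. Then $f_i$ vanishes on $s+\mathbb Rh$. For all $x$ and $t$,

$$f_i(x+th)=\lim_{\lambda\downarrow0}f_i\big((1-\lambda)x+\lambda(s+th/\lambda)\big)\le f_i(x).$$

Applying this also to $x+th$ and $-t$ gives equality, and (3.3) follows by continuity. In particular $G(b,\delta)\subset S$ for all $b\in S$ and $\delta>0$.

Take $u\in S$ with $f_i(u)<0$ for all $i\notin I_0$. For small $w\in W_0$ let $w':=w+M\|w\|(u-a)$. By convexity and the Lipschitz property near $a$,
$$f_i(a+w')\le(Mf_i(u)+C)\|w\|,$$
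with $C$ independent of $M$. Fix $M$ so large that the right side is nonpositive for $i\notin I_0$. Then (3.3) gives $r(a+w')\le r(u+w)$. Moreover,

$$C\|w\|\ge\|w'\|\ge d(w',T(S,a))\ge d(w,L)\ge\|w\|/2.$$

Hence $(A_q)$ at $a$ yields $r(u+w)\ge c\|w\|^q$. It remains to apply Lemma 2.3 at any $b\in S$, with $\delta>\|u-b\|$. $\square$

We now express $(A_q)$ through derivatives. Let the $f_i$ be $C^k$, fix $u\in S$, and write $K_n$ for $K_n(u)$. For $i\in I(u)$ put

$$g_i:=f_i'(u),\qquad\varphi_i(w):=f_i(u+w)-g_i(w)\ge0,$$

and let $Z_{i,j}$ be the subspaces associated with $\varphi_i$ in Lemma 2.2.

Induction in (1.2) shows that $K_1\supset K_2\supset\dots\supset K_k$. Let $\nu_i$ be the least $s\le k$ such that $g_i$ vanishes on $K_s$, with $\nu_i:=+\infty$ if there is none. Then (1.2) becomes

$$K_n=K_1\cap\bigcap\{Z_{i,j}: i\in I(u),\ j\ge2,\ j\nu_i\le n\}. \tag{3.4}$$

So $K_n$ is the intersection of $K_1$ with a subspace. By Lemma 2.2(i), only even $j$ matter in (3.4). Consequently

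$$K_n=K_{n-1}\qquad\text{for odd }n,\ 3\le n\le k. \tag{3.5}$$

Let $T_q(u)$ be the set of all $h$ for which there exist $t_n\downarrow0$ and $h_n\to h$ with $r(u+t_nh_n)=o(t_n^q)$. This is a closed cone containing $T(S,u)$. If $\dim X<\infty$, compactness of the unit sphere shows that $(A_q)$ holds at $u$ if and only if $T_q(u)=T(S,u)$.

**Proposition 3.3.** *Let $\dim X<\infty$, let each $f_i$ be $C^k$, and let $1\le q\le k$. Then $T_q(u)=K_{\lfloor q\rfloor}(u)$ for every $u\in S$.*

*Proof.* Put $N:=\lfloor q\rfloor$. Let $h\in T_q(u)$, take $t_n$ and $h_n$ as in the definition, and let $w_n:=t_nh_n$. With $e_i$ given by Lemma 2.2(ii) for $\varphi_i$, set

$$\varepsilon_n:=r(u+w_n)+\sum_{i\in I(u)}e_i(w_n)=o(t_n^q).$$

We show by induction on $s$ that

$$d(w_n,K_s)=O(\varepsilon_n^{1/s})\qquad(1\le s\le N). \tag{3.6}$$

For $s=1$ this follows from (2.1), because $g_i(w_n)\le f_i(u+w_n)\le\varepsilon_n$.

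Let $s\ge2$, and let $i\in I(u)$ and $j\ge2$ satisfy $j\nu_i\le s$. Then $\nu_i<s$ and $g_i$ vanishes on $K_{\nu_i}$, so the induction hypothesis gives $|g_i(w_n)|=O(\varepsilon_n^{1/\nu_i})$. Hence
$$\varphi_i(w_n)\le\varepsilon_n-g_i(w_n)=O(\varepsilon_n^{1/\nu_i}).$$
By Lemma 2.2(ii),
$$d(w_n,Z_{i,j})=O(\varepsilon_n^{1/(j\nu_i)})=O(\varepsilon_n^{1/s}).$$
Now (3.4) and Hoffman's theorem give (3.6). Taking $s=N$ we get $d(w_n,K_N)=o(t_n)$, and so $h\in K_N$.

For the converse, since $T_q(u)$ is closed, it suffices to consider $h$ in the relative interior of $K_N$. Then $g_i(h)<0$ whenever $\nu_i>N$.

If $\nu_i\le N$, then $h\in Z_{i,j}$ with $j=\lfloor q/\nu_i\rfloor$, and hence $\varphi_i(th)=o(t^{q/\nu_i})$. Indeed, either $j=q/\nu_i$, or $j<q/\nu_i<j+1\le k$ and $\varphi_i(th)=O(t^{j+1})$. Define

$$\varepsilon=\varepsilon(t):=t^{q/2}\Big(t^{q+1}+\sum_{\nu_i\le N}\varphi_i(Nth)^{\nu_i}\Big)^{1/2}.$$

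As $t\downarrow0$,

$$0<\varepsilon=o(t^q),\qquad\varphi_i(Nth)=o(\varepsilon^{1/\nu_i})\quad(\nu_i\le N). \tag{3.7}$$

For $2\le s\le N$ choose $v_s$ in the relative interior of $K_{s-1}$. With $\theta\in(0,1]$ to be fixed later, let

$$w(t):=th+\theta\sum_{s=2}^N\varepsilon^{1/s}v_s.$$

Then $w(t)/t\to h$. So, for small $t$, the point $u+w(t)$ satisfies the inactive constraints and those with $\nu_i>N$.

Let $\nu:=\nu_i\le N$. Given $s$, put $j:=\max\{2,\lceil s/\nu\rceil\}$, so that $j\le s$. Either $j=2$ or $(j-1)\nu\le s-1$, and in both cases $v_s\in Z_{i,j-1}$. Thus $\varphi_i(\lambda v_s)\le C\lambda^j$ for $0\le\lambda\le N$. Since $j\ge2$ and $j/s\ge1/\nu$, it follows from (2.2) and (3.7) that

$$\varphi_i(w(t))\le(C\theta^2+o(1))\,\varepsilon^{1/\nu},$$

where $C$ does not depend on $\theta$.

All the vectors $h,v_2,\dots,v_N$ lie in $K_1$. If $\nu=1$, we conclude that $f_i(u+w(t))\le C\varepsilon$. If $\nu\ge2$, then $g_i$ does not vanish on $K_{\nu-1}$, so $g_i(v_\nu)<0$, and

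$$f_i(u+w(t))\le\big(\theta g_i(v_\nu)+C\theta^2+o(1)\big)\varepsilon^{1/\nu}.$$

For a sufficiently small fixed $\theta$, this is negative for all such $i$ and all small $t$. Therefore $r(u+w(t))=O(\varepsilon)=o(t^q)$, that is, $h\in T_q(u)$. $\square$

For $q\ge1$, let $\underline q$ denote the largest element of $\Lambda$ not exceeding $q$.

**Theorem 3.4.** *Let $\dim X<\infty$, let each $f_i$ be $C^k$, and let $1\le q\le k$. For $a\in S$ the following are equivalent.*

(i) *(CIS) has a local error bound of order $q$ at $a$.*

(ii) *$T(S,u)=K_{\lfloor q\rfloor}(u)$ for all $u\in S$ close to $a$.*

(iii) *(CIS) has a local error bound of order $\underline q$ at $a$.*

*Proof.* Theorem 3.1 and Proposition 3.3 give (i) $\Leftrightarrow$ (ii). By (3.5), condition (ii) is the same for $q$ and for $\underline q$. $\square$

**Remark 3.1.** The restriction $q\le k$ is needed, since $|x|^q$ is $C^k$ for $q>k$. The inequality $x^3\le0$ shows that convexity of the solution set alone is not enough.

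One also cannot test (ii) only at $a$. Let $\psi$ be a $C^\infty$ convex function on $\mathbb R$ vanishing exactly on $(-\infty,0]$, and let $f_1=-x_2$ and $f_2=\psi(x_1^2-x_2)$. Then $T(S,0)=K_1(0)$, but the points $(t,0)$ show that $\omega(0)=+\infty$.

**Corollary 3.5.** *Let $S$ be complete, let $L$ have finite codimension in the normed space $X$, and let each $f_i$ be $C^k$. Then a local error bound of order $q\le k$ at $a$ implies one of order $\underline q$ at $a$.*

*Proof.* Take $\delta$ as in (1.1). By Theorem 3.1, $G(a,\delta)\subset S$. Fix $u\in G(a,\delta)$ and a complement $W$ of $L$. The system $f_i(u+w)\le0$, $w\in W$, has the unique solution $0$, and
$$\tau r(u+w)\ge d(w,L)^q\ge c\|w\|^q$$
for small $w\in W$. By Theorem 3.4, $r(u+w)\ge c\|w\|^{\underline q}$ for small $w\in W$. Lemma 2.3 gives the conclusion. $\square$

Below order $4$ no assumption on $L$ is required.

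**Proposition 3.6.** *Let $S$ be complete and let each $f_i$ be $C^4$. Then a local error bound of order $q<4$ at $a$ implies one of order $\underline q$ at $a$.*

*Proof.* By Theorem 3.1 it suffices to show that $(A_q)$ at $u$ implies $(A_{\underline q})$ at $u$. Suppose that $(A_{\underline q})$ fails. Then there exist $\eta>0$ and nonzero $w_n\to0$ such that, with $h_n:=w_n/\|w_n\|$,
$$r(u+w_n)=o(\|w_n\|^{\underline q})\quad\text{and}\quad d(h_n,T(S,u))\ge\eta.$$
By convexity, $g_i(h_n)\le\alpha_n:=r(u+w_n)/\|w_n\|\to0$ for $i\in I(u)$.

If $q<2$, put $t_n:=\alpha_n+1/n$. Then $r(u+t_nh_n)=O(t_n^2)$, contradicting $(A_q)$.

Let $2\le q<4$ and $J:=\{i\in I(u):\nu_i=1\}$. For $i\in J$, (2.1) gives
$$|g_i(w_n)|\le Cd(w_n,K_1)\le Cr(u+w_n).$$
Hence $\varphi_i(w_n)=o(\|w_n\|^2)$, and so $f_i''(u)h_n^2\to0$. From $\varphi_i(\pm th_n)\ge0$ we obtain

$$|f_i'''(u)h_n^3|\le\frac3t\,f_i''(u)h_n^2+Ct$$

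for all small $t>0$, uniformly in $n$. Thus $f_i'''(u)h_n^3\to0$ as well.

Choose positive $t_n\to0$ so slowly that $\alpha_n$, $f_i''(u)h_n^2$ and $|f_i'''(u)h_n^3|$, for $i\in J$, are all at most $t_n^4$. Choose $v\in K_1$ with $g_i(v)\le-1$ for all $i\in I(u)\setminus J$, and let
$$w_n':=t_nh_n+Mt_n^2v.$$

For $i\in I(u)\setminus J$ and large $n$ we have $f_i(u+w_n')\le t_n^5-Mt_n^2+Ct_n^2$, with $C$ independent of $M$. This is negative if $M$ is fixed large enough. For $i\in J$, by (2.2),

$$f_i(u+w_n')\le t_n^5+\varphi_i(2t_nh_n)+\varphi_i(2Mt_n^2v)=O(t_n^4).$$

So $r(u+w_n')=O(t_n^4)$, while $w_n'=t_nh_n+O(t_n^2)$. This contradicts $(A_q)$. $\square$

We turn to the construction of orders outside $\Lambda$.

**Proposition 3.7.** *Let $p$ be even and let $X$ be a Banach space having a quotient isomorphic to $\ell_p$. For each real $q>\max\{4,p\}$ with $q\notin\Lambda$, there is a system of two continuous convex polynomials on $X$ with $\omega(0)=q$.*

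*Proof.* There is a bounded operator $\pi$ from $X$ onto $\ell_p\times\mathbb R$. By the open mapping theorem, composing a system with $\pi$ does not change $\omega(0)$. So we may assume that $X=\ell_p\times\mathbb R$.

Let $D$ be the largest multiple of $p$ below $q$. Then $4\le D<q<2D$, so $\gamma:=q/2$ satisfies $2<\gamma<D$. With $\varepsilon_n:=2^{-n}$ define

$$f_1(x,y):=\|x\|_p^D+\sum_n\varepsilon_n^{1-2/D}x_n^2,\qquad f_2(x,y):=y^2-\sum_n\varepsilon_n^{1/\gamma-1/D}x_n.$$

These are continuous convex polynomials, and $S=\{0\}$.

Let $\varepsilon:=r(x,y)\in(0,1]$. Then $\|x\|_p\le\varepsilon^{1/D}\le\varepsilon^{1/q}$ and $|x_n|\le\varepsilon^{1/2}\varepsilon_n^{1/D-1/2}$. Therefore

$$y^2\le\varepsilon+\varepsilon^{1/\gamma}\sum_n\min\Big\{\Big(\frac{\varepsilon_n}{\varepsilon}\Big)^{1/\gamma-1/D},\Big(\frac{\varepsilon}{\varepsilon_n}\Big)^{1/2-1/\gamma}\Big\}\le C\varepsilon^{2/q},$$

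because the sum is dominated by two geometric series. Thus (1.1) holds.

On the other hand, let $e_n$ be the $n$th unit vector of $\ell_p$. The point $(\varepsilon_n^{1/D}e_n,\varepsilon_n^{1/q})$ has residual $2\varepsilon_n$ and distance at least $\varepsilon_n^{1/q}$ from $S$. Hence no smaller order is possible. $\square$

We can now determine the possible orders.

**Theorem 3.8.** *Let $X\ne\{0\}$ be a Banach space. As (CIS) ranges over the finite systems of faithfully convex $C^\infty$ functions on $X$, and $a$ over their solutions, the finite values of $\omega(a)$ form exactly the set*

$$\Lambda\cup[\max\{4,p(X)\},+\infty).$$

*Each of these values occurs for a system of at most two continuous convex polynomials. If $\omega(a)<\max\{4,p(X)\}$, then (1.1) holds with $q=\omega(a)$.*

*If $\dim X<\infty$ or $p(X)\le4$, the same assertions hold for all $C^\infty$ convex systems.*

*Proof.* Let $x^*\in X^*\setminus\{0\}$ and $n\in\Lambda$. The single inequality $(x^*(x))^n\le0$ has $\omega(0)=n$. Proposition 3.7 supplies the remaining values in (1.3).

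Conversely, let $\omega(a)<\max\{4,p(X)\}$. Choose $q$ with $\omega(a)<q<\max\{4,p(X)\}$, so close to $\omega(a)$ that $\underline q\le\omega(a)$. Then (1.1) holds for some $\tau$ and $\delta$. It suffices to prove an error bound of order $\underline q$, for then $\omega(a)=\underline q\in\Lambda$ and the infimum is attained.

If $q<4$ this is Proposition 3.6, and if $\dim X<\infty$ it is Theorem 3.4. Neither uses faithful convexity, which proves the last assertion of the theorem.

In the remaining case $q<p(X)$. By Corollary 3.5, we need only show that $E:=X/L$ is finite dimensional.

Let $k:=\lfloor q\rfloor$ and $u\in S\cap G(a,\delta)$. By (3.3), the polynomials
$$P_{ij}(w):=f_i^{(j)}(u)w^j\qquad(i\in I_0,\ 1\le j\le k)$$
induce continuous homogeneous polynomials on $E$. Let $d(w,L)=1$ and $\|w\|\le2$. By (1.1) and Taylor's formula, for all small $t>0$ and uniformly in such $w$,

$$\tau^{-1}t^q\le r(u+tw)\le\sum_{i,j}|P_{ij}(w)|+Ct^{k+1}.$$

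Since $q<k+1$, fixing a small $t$ shows that $\sum|P_{ij}|$ is bounded away from $0$ on the unit sphere of $E$. If $E$ were infinite dimensional, Lemma 2.4 would give $p(X)\le k\le q$, a contradiction. $\square$

**Remark 3.2.** One has $p(X)=2$ for infinite dimensional Hilbert spaces, for $\ell_1$, and for $L_s[0,1]$ with $1<s<\infty$. Passing to duals shows that $p(c_0)=+\infty$ and that, for $1<s<\infty$, $p(\ell_s)$ equals $s$ if $s$ is an even integer and $+\infty$ otherwise.

We do not know whether faithful convexity can be dropped from Theorem 3.8 when $X$ is infinite dimensional and $p(X)>4$.

## 4. APPLICATION TO ANALYTIC CONVEX INEQUALITIES

For analytic data in finite dimensions, the exact order can be read from the Taylor series at a single solution, without knowing $S$.

**Proposition 4.1.** *Let $\dim X<\infty$, let each $f_i$ be convex and real analytic, and let $a\in S$. Then $K_n(a)=T(S,a)$ for all large $n$. Let $N$ be the first index from which the sequence $K_n(a)$ is constant. Then $\omega(b)=N$ for every $b\in S$, and this order is attained.*

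*Proof.* By Theorem 3.1 and Propositions 3.2 and 3.3, an error bound of order $q$ holds at $b$ if and only if $K_{\lfloor q\rfloor}(a)=T(S,a)$. The cones $K_n(a)$ decrease and contain $T(S,a)$, so it remains to see that some order is admissible.

The functions $r$ and $d(\cdot,S)$, taken for a Euclidean norm, are continuous and subanalytic and have the same zeros. By the Łojasiewicz inequality ([4], Thm. 6.4), $r$ dominates a positive multiple of some power of $d(\cdot,S)$ on each closed ball. $\square$

**Example.** In $\mathbb R^4$ let

$$f_1=x_1^2+x_2^6,\qquad f_2=x_3^2-x_1,\qquad f_3=x_4^2-x_2-x_3.$$

Then $K_1(0)=\{h:h_1\ge0,\ h_2+h_3\ge0\}$ and $(\nu_1,\nu_2,\nu_3)=(1,2,6)$. The equations $h_1=0$, $h_3=0$, $h_2=0$ and $h_4=0$ enter at $n=2,4,6$ and $12$, respectively. Hence the exact order is $12$.

**Remark 4.1.** By (3.4), the sequence $K_n(a)$ can change only at indices $j\nu_i$ with $j$ even and $f_i^{(j)}(a)\ne0$. Each finite $\nu_i$ is either $1$ or an index of change. So for convex polynomials of degree at most $d$ on $\mathbb R^n$, the exact order is a possibly empty product of even integers not exceeding $d$. For $d=2$ these are the powers of $2$ appearing in [3,18].

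## 5. APPLICATION TO WEAK SHARP MINIMA

Consider the convex program

$$\min f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ \ i\in I. \tag{5.1}$$

Let $v$ be its optimal value and $S^*$ its set of minimizers. A point $a\in S^*$ is a *weak sharp minimum of order $q$* (cf. [17]) if there exists $c>0$ such that $f_0(x)-v\ge c\,d(x,S^*)^q$ for all feasible $x$ near $a$. For $q=2$, this property of convex programs with multiple solutions was characterized by Bonnans and Ioffe [5]. The next result covers all orders up to the smoothness of the data.

**Proposition 5.1.** *Let $\dim X<\infty$, let $f_0,\dots,f_m$ be convex and $C^k$, and let $1\le q\le k$. Suppose that $f_i(\hat x)<0$ for some $\hat x$ and all $i\in I$. Let $K_n^*(u)$ be the cones (1.2) of the system*

$$f_0(x)-v\le0,\qquad f_i(x)\le0\ \ (i\in I). \tag{5.2}$$

*Then $a\in S^*$ is a weak sharp minimum of order $q$ if and only if $T(S^*,u)=K^*_{\lfloor q\rfloor}(u)$ for all $u\in S^*$ close to $a$. In this case $a$ is also a weak sharp minimum of order $\underline q$.*

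*Proof.* The solution set of (5.2) is $S^*$. Let $r^*$ be its residual. By Theorem 3.4, it suffices to show that weak sharpness of order $q$ at $a$ is equivalent to a local error bound of order $q$ for (5.2).

The error bound implies weak sharpness, because $r^*(x)=f_0(x)-v$ for feasible $x$.

Conversely, take $\sigma>0$ with $f_i(\hat x)\le-\sigma$ for all $i\in I$. For $x$ near $a$ let
$$x':=x+\theta(\hat x-x),\qquad\theta:=\frac{r^*(x)}{r^*(x)+\sigma}.$$
Then $x'$ is feasible and $\|x-x'\|\le Cr^*(x)$. Since $f_0$ is Lipschitz near $a$, we have $f_0(x')-v\le Cr^*(x)$. Weak sharpness now gives

$$d(x,S^*)\le\|x-x'\|+d(x',S^*)\le Cr^*(x)^{1/q}.\qquad\square$$
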